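# QUANTILE REGRESSION IN CHRONOLOGICAL ORDER: THE MEMORY COST OF ESTIMATION AND INFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online quantile regression attains the accuracy of a batch fit while storing a few vectors and matrices, provided the observations are identically distributed. We determine what this accuracy costs when the distribution may change along the stream. For $d$ coefficients, continuous covariates and conditional distribution functions of Hölder smoothness $s\ge1$, root-$n$ estimation in one pass requires $n^{\gamma}$ bits up to logarithmic factors, where

$$\gamma=\max\left\{\frac{d}{d+2s-1},\ \frac{d-1}{\max(2s,\ d+1/d)}\right\}.$$

The same amount suffices for the batch influence function and sandwich intervals. The lower bound holds with a single change at a known time. For $d\ge3$ the exponent has four regimes, including one in which extra smoothness saves no memory. We also obtain matching bounds at every coarser accuracy. The estimator sketches score differences at all scales and denoises the finest ones while the stream passes. The lower bound combines a new memory-sample inequality with a Radon transform estimate.

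## 1 INTRODUCTION

A batch quantile regression fit does not depend on the order of its observations. Online methods aim to deliver the same inference in one pass, and for identically distributed data they do so with little storage (Chen et al., 2019; Lee et al., 2025). The stochastic Newton method of Anonymous (2026) is a recent example. It keeps $O(d^2)$ numbers, learns population curvature from differences of the discontinuous quantile score, and reuses that curvature in sandwich intervals.

That paper also reports a sensitivity outside its theory. When its news articles are processed by publication date instead of in random order, several fitted coefficients change sign. Ordered streams are left for future work. Yet a live stream arrives in chronological order and cannot be shuffled without being stored. Can a better recursion recover batch inference from such a stream, and if not, how much must be remembered?

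We answer this question for independent observations whose laws vary with time. The target is the root of the pooled population score, which is what the batch fit estimates. Early observations must be summarized before later ones reveal where this root lies. The summary must therefore describe the early score over the whole parameter space, and it must be built from noisy data without exceeding the memory limit at any time. Our contributions are the following.

1. **Sharp memory bounds.** We determine the memory needed for accuracy $\varepsilon$, up to logarithmic factors, for every $d$, every $s\ge1$ and every $\varepsilon\gtrsim n^{-1/2}$. In particular, no recursion that stores a fixed number of $O(\log n)$-bit values is uniformly root-$n$ consistent.
2. **Inference at the optimal memory.** Our estimator has the batch influence function and supplies a sandwich estimate. It needs no model for the drift and no stability assumption on an iterate sequence.
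3. **A memory-sample inequality.** We bound the ability of any one-pass algorithm to distinguish a reference law from many nearly orthogonal perturbations. The bound applies when memory is close to the cost of storing enough raw observations to solve the problem, which is the range needed for the sharp exponent.

### 1.1 Related work

**Online quantile regression.** Chen et al. (2019), Lee et al. (2025), Shen et al. (2025) and Wei et al. (2026) study estimation and inference when all observations share one target. Anonymous (2026) shows that a quantile score difference evaluated on a single observation has second moment proportional to the distance between its endpoints. We use this crossing bound at every scale.

**Geometric summaries.** Quantile sketches handle scalar data in any order (Karnin et al., 2016). Halfspace counts in $\mathbb R^d$ can be maintained with about $\varepsilon^{-2d/(d+1)}$ points (Agarwal et al., 2013), which corresponds to our case $s=1$. Andoni et al. (2020) and Li et al. (2023) study sketches of piecewise linear objectives for worst-case data. As in Andoni et al. (2020), our lower bounds use the end of the stream to steer the optimum. Our first exponent agrees with the metric entropy exponent for ridge function classes found by Siegel & Xu (2024). The second arises from sampling noise and has no counterpart in these works.

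**Learning with limited memory.** Shamir (2014), Braverman et al. (2016) and Dagan & Shamir (2018) prove tradeoffs through communication bounds. Such arguments allow all intermediate states to be retained, which is too generous at our finest scales. Raz (2017) and Garg et al. (2018; 2021) go beyond communication by truncating computations that become too informative. We borrow that idea, but truncate likelihood ratios along a binary decomposition of time. We control the truncations by Maurey's sampling argument, as used for restricted isometries by Rudelson & Vershynin (2008) and Haviv & Regev (2016).

**Organization.** Section 2 defines the estimator and Section 3 states the results. Appendix A contains all proofs.

**Notation.** The norm $\|\cdot\|$ is Euclidean, TV is total variation distance, and $\ell=\log n$ unless stated otherwise. Constants $c,C$ may change between displays and depend only on $d$, $s$, the quantile level $\tau$ and the model constant $L$.

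## 2 METHODOLOGY

Let $Z_t=(W_t,Y_t)$ and $X_t=(1,W_t^{\mathsf T})^{\mathsf T}\in\mathbb R^d$. Fix $\tau\in(0,1)$ and $\Theta=[-2,2]^d$, and define

$$G(\theta;z)=x\{\mathbf 1(y\le x^{\mathsf T}\theta)-\tau\},\qquad g_t(\theta)=\mathbb EG(\theta;Z_t),\qquad g=\frac1n\sum_{t=1}^ng_t .$$

The target solves $g(\theta_\star)=0$. The linear quantile model may be misspecified.

An *$S$-bit procedure* starts from a fixed state, updates $M_t=\phi_t(M_{t-1},Z_t,\omega)\in\{0,1\}^S$, and reports a function of $(M_n,\omega)$. The maps $\phi_t$ are arbitrary measurable functions and $\omega$ is an independent random seed. The procedure may depend on $n$, the desired accuracy $\varepsilon$ and the model constants.

**Score differences at all scales.** Take compactly supported $C^1$ tensor wavelets with more than $s+(d-1)/2$ vanishing moments (Daubechies, 1992). At level $j\ge0$, write $\lambda=2^{-j}$ and let $\psi_i$, $i\in\mathcal I_j$, be the $O(\lambda^{-d})$ wavelets whose supports meet $\Theta$. Normalize them so that the $\lambda^{-d/2}\psi_i$ are orthonormal, and include the scaling functions at level zero. Set

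$$D_i(z)=\lambda^{-d}\int G(\theta;z)\psi_i(\theta)\,d\theta,\qquad \beta_{ti}=\mathbb ED_i(Z_t),$$

and let $\bar D_i$ and $\beta_i$ be the averages of $D_i(Z_t)$ and $\beta_{ti}$ over $t$. Then $g=\sum_i\beta_i\psi_i$ on $\Theta$. For $j\ge1$, $D_i(z)$ is a higher-order analogue of a score secant. It vanishes unless the hyperplane $H_z=\{\theta:x^{\mathsf T}\theta=y\}$ crosses the supporting cube of $\psi_i$. We process the $d$ score components separately and write $D_i$ as a scalar.

We use CountSketch (Charikar et al., 2004). For a vector $b$ of length polynomial in $n$, a sketch of width $B$ keeps $O(B\ell)$ counters and accepts additive updates. If $b$ is independent of the hash functions, it recovers every coordinate within $3\|b\|/\sqrt B$ with probability at least $1-n^{-2}$. Sketching wavelet coefficients goes back to Gilbert et al. (2001).

Put

$$\varepsilon_1=\varepsilon/\ell^2,\qquad \lambda_{\rm c}=\varepsilon^{2/(d+2s-1)}\ell^{-7},\qquad \lambda_0=(\varepsilon^2n^{1-d})^{1/(d^2+1)}. \tag{1}$$

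Discard the levels with $\lambda<\varepsilon_1^{1/s}$. At each remaining level, obtain estimates $\widehat\beta_i$ from the first applicable rule below.

**Store.** If $\lambda\ge\lambda_{\rm c}$, keep every $\bar D_i$.

**Hash.** If $\lambda\ge\lambda_0$ or $\lambda^{1-d}\le n\varepsilon^2$, keep a sketch of $(\bar D_i)$ of width $\lceil\ell^2(\lambda^{2s-1}+\lambda^{1-d}/n)/\varepsilon_1^2\rceil$.

**Scan.** Otherwise, remove the noise before sketching. Let $m=\lceil\ell^2\lambda/\varepsilon_1^2\rceil$ and $K=\lfloor n/m\rfloor$. Divide time into $K$ consecutive blocks with lengths in $[m,2m]$. Divide $\mathcal I_j$ into $O(K)$ groups, each supported in a cube of side $O(K^{-1/d})$.

Let $v_k=2^k\varepsilon_1$, and let $k_1$ be the first $k\ge0$ with $v_k\ge C_\beta\lambda^s$, where $C_\beta$ is given in Lemma A.1. For each block $I$ and each $k<k_1$, retain the observations of $I$ independently with probability $4^{-k}$, and define

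$$h_{Iki}=\operatorname{soft}\Big(\frac{4^k}{|I|}\sum_{t\in I\text{ retained}}D_i(Z_t),\ v_k\Big),\qquad h_{Ik_1i}=0 .$$

Here $\operatorname{soft}(u,v)=\operatorname{sign}(u)(|u|-v)_+$ (Donoho, 1995). Only some of these values are computed. At the start of each block, activate each pair (group, $k$) independently with probability $\pi_k=\min(1,4^k\ell^3/K)$. An active pair buffers the observations retained for $k$ or $k+1$ whose hyperplanes meet its cube. At the end of the block, for every $i$ in the group, add

$$\frac{|I|}{n\pi_k}\,(h_{Iki}-h_{I,k+1,i}) \tag{2}$$

to coordinate $i$ of a sketch of width $\lceil\ell^2\lambda^{2s-1}/\varepsilon_1^2\rceil$, and erase the buffer. This randomized telescoping sum is of the kind used by Rhee & Glynn (2015).

**Reporting.** Let $\widehat g=\sum_i\widehat\beta_i\psi_i$, and let $\widehat\theta$ minimize $\|\widehat g\|$ over $\Theta$. Let $\widehat{\mathrm A}$ be the symmetrized matrix of central coordinate secants of $\widehat g$ at $\widehat\theta$, with radius $n^{-1/4}$. Keep the averages of $GG^{\mathsf T}$ on a grid of mesh $1/\ell$, and let $\widehat{\mathrm Q}$ be the average at the grid point nearest $\widehat\theta$. The interval for a contrast $c\ne0$ is

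$$c^{\mathsf T}\widehat\theta\ \pm\ z_{1-\alpha/2}\big(c^{\mathsf T}\widehat{\mathrm A}^{-1}\widehat{\mathrm Q}\widehat{\mathrm A}^{-1}c/n\big)^{1/2}. \tag{3}$$

## 3 THEORETICAL RESULTS

**Assumption 3.1.** *The observations are independent and satisfy the following conditions.*

*(C1) **Design.** Each $W_t$ has a density on $[-1,1]^{d-1}$ bounded by $L$. This condition is void for $d=1$.*

*(C2) **Smoothness.** Each conditional distribution function $F_t(\cdot\mid w)$ of $Y_t$ has derivatives up to order $\lceil s\rceil-1$ bounded by $L$. The derivative of that order is Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.*

*(C3) **Identification.** The pooled score has a root $\theta_\star\in[-1,1]^d$, and $(\theta-\theta')^{\mathsf T}\{g(\theta)-g(\theta')\}\ge\|\theta-\theta'\|^2/L$ on $\Theta$.*

The case $s=1$ asks only for bounded conditional densities. The $\nu$-Hölder densities of Anonymous (2026) correspond to $s=1+\nu$. The laws may change at every step.

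Let $S^\star(n,\varepsilon)$ be the least $S\ge1$ for which some $S$-bit procedure has $\mathbb P(\|\widehat\theta-\theta_\star\|\le\varepsilon)\ge0.9$ on every stream satisfying Assumption 3.1.

**Theorem 3.2 (Memory for an ordered stream).** *Fix $d\ge1$, $s\ge1$, $\tau\in(0,1)$ and a sufficiently large $L$. With $\lambda_\star=\max(\varepsilon^{1/s},\lambda_0)$, define*

$$\mathcal S(n,\varepsilon)=\varepsilon^{-2d/(d+2s-1)}+\frac{\lambda_\star^{1-d}}{n\varepsilon^2}. \tag{4}$$

*There are constants $C_0,C\ge1$ such that, for all large $n$ and all $C_0n^{-1/2}\le\varepsilon\le1$,*

$$\ell^{-C}\,\mathcal S(n,\varepsilon)\ \le\ S^\star(n,\varepsilon)\ \le\ \ell^{C}\,\mathcal S(n,\varepsilon).$$

*The procedure of Section 2 attains the upper bound. The lower bound holds even if the covariates are uniform throughout and the response law changes only once, after time $\lfloor n/2\rfloor$.*

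At $\varepsilon=C_0n^{-1/2}$, (4) has order $n^\gamma$ with $\gamma$ as in the abstract. For $d\le2$, $\gamma=d/(d+2s-1)$. For $d\ge3$ there are four regimes, shown in Table 1. With Lipschitz conditional densities ($s=2$), the exponent is $0.40$ for $d=2$, $0.77$ for $d=5$ and $0.89$ for $d=10$.

Table 1: Memory exponent for root-$n$ estimation when $d\ge3$.

| Smoothness | Exponent $\gamma$ | Dominant cost |
|---|---|---|
| $1\le s\le \frac d{d-1}$ | $\frac d{d+2s-1}$ | describing the score |
| $\frac d{d-1}\le s\le\frac{d^2+1}{2d}$ | $\frac{d(d-1)}{d^2+1}$ | buffering observations |
| $\frac{d^2+1}{2d}\le s\le\frac{(d-1)^2}2$ | $\frac{d-1}{2s}$ | noise in the counters |
| $s\ge\frac{(d-1)^2}2$ | $\frac d{d+2s-1}$ | describing the score |

The two terms in (4) have different sources. At scale $\lambda$ there are about $\lambda^{-d}$ coefficients, with total squared signal $O(\lambda^{2s-1})$ and total squared noise $O(\lambda^{1-d}/n)$. The signal costs $\min(\lambda^{-d},\lambda^{2s-1}/\varepsilon^2)$, whose maximum over $\lambda$ is the first term. The noise can be either hashed or removed by scanning, at cost

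$$\min\Big\{\frac{\lambda^{1-d}}{n\varepsilon^2},\ \ n^{-1/d}\Big(\frac{\lambda}{\varepsilon^2}\Big)^{1+1/d}\Big\}. \tag{5}$$

These two costs cross at $\lambda_0$, and only scales above $\varepsilon^{1/s}$ matter. This gives the second term.

**Theorem 3.3 (Inference at the optimal memory).** *Let $s>1$ and $\varepsilon=C_0n^{-1/2}$. Along any sequence of streams satisfying Assumption 3.1, put $\mathrm A=Dg(\theta_\star)$ and $\mathrm Q=n^{-1}\sum_t\mathbb E\{G(\theta_\star;Z_t)G(\theta_\star;Z_t)^{\mathsf T}\}$. The procedure of Section 2 uses at most $n^\gamma\ell^C$ bits and satisfies*

$$\sqrt n(\widehat\theta-\theta_\star)=-\mathrm A^{-1}\frac1{\sqrt n}\sum_{t=1}^nG(\theta_\star;Z_t)+o_p(1), \tag{6}$$

*together with $\widehat{\mathrm A}-\mathrm A\xrightarrow{p}0$ and $\widehat{\mathrm Q}-\mathrm Q\xrightarrow{p}0$. The interval (3) has asymptotic coverage at least $1-\alpha$, with equality if $n^{-1}\sum_t\|g_t(\theta_\star)\|^2\to0$.*

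The possible conservatism is shared by the batch sandwich, since $\mathrm Q$ includes the variation of the mean score over time.

**A lower bound for weak signals.** The second term of (4) is forced by streams whose first half hides one narrow perturbation at an unknown location. Its location takes only $O(\log n)$ bits to describe, but much more memory to find. The next theorem quantifies this for general distributions.

**Theorem 3.4 (Memory-sample inequality).** *Let $P_0$ and $P_i=(1+f_i)P_0$, $1\le i\le N$, be probability laws. In this theorem let $\ell=\log(nN)$, and suppose it exceeds a universal constant. Assume $|f_i|\le a\le\ell^{-6}$ and, for some $r\ge1$,*

$$\mathbb E_0\Big(\sum_ic_if_i\Big)^2\le\delta^2\|c\|^2\quad\text{for all }c\in\mathbb R^N, \tag{7}$$

$$\mathbb E_0\Big(\frac1{|U|}\sum_{i\in U}\frac{|f_i|}a\Big)^{r+1}\le\frac\Delta{|U|}\quad\text{for all nonempty }U\subset\{1,\dots,N\}. \tag{8}$$

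*For an $S$-bit procedure with $S\ge1$, let $\mathcal L_i$ be the law of $(M_n,\omega)$ under iid sampling from $P_i$. Then*

$$\frac1N\sum_{i=1}^N\mathrm{TV}(\mathcal L_i,\mathcal L_0)\le\frac15+\frac nN\Big\{\ell^{8}S\delta^2+\ell^{12}\Delta a^2(\ell^{9}Sa^2)^r\Big\}. \tag{9}$$

In our application $r=d$, and the two terms in braces match hashing and scanning, respectively.

**Relation to existing bounds.** For parities on $k\ge2$ bits observed with correlation $\delta\le\ell^{-6}$, the hypotheses hold with $a=\delta$, $\Delta=N=2^k$ and every $r$. Letting $r\to\infty$ shows that a learner with success probability $2/3$ needs either $S\ge\ell^{-9}\delta^{-2}$ or $nS\delta^2\ge c\ell^{-8}2^k$. Garg et al. (2021) obtain a memory threshold of order $k^2/\delta$. Their bound is stronger for moderate noise, whereas Theorem 3.2 needs the quadratic dependence on $1/\delta$.

## 4 CONCLUDING REMARKS

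One change of distribution raises the storage needed for root-$n$ quantile regression from a fixed number of registers to a power of $n$. We have identified that power and shown that it also suffices for sandwich inference. For fixed smoothness it tends to one as $d$ grows, so a uniformly valid method then saves little over keeping the data.

These are worst-case statements, and they do not identify the cause of the sign changes in the news data. The logarithmic factors and the dependence of the constants on $d$ are not optimized, and we have not tested the procedure numerically. The upper bound uses a known smoothness level and a bounded covariate density. The lower bound persists in any larger model, including models with discrete covariates or serial dependence, but we have not determined the exact exponent there.

## A PROOFS

### A.1 Coefficient bounds

**Lemma A.1.** *Under (C1) and (C2), $H_{Z_t}$ meets a fixed set of diameter $R$ with probability at most $CR$. There is a constant $C_\beta\ge1$ such that, at every level and time,*

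$$|D_i|\le C,\qquad \mathbb ED_i(Z_t)^2\le C\lambda,\qquad|\beta_{ti}|\le C_\beta\lambda^s,\qquad\sum_{i\in\mathcal I_j}\beta_{ti}^2\le C\lambda^{2s-1}.$$

*Proof.* Given $W_t$, a crossing confines $Y_t$ to an interval of length $\sqrt dR$, and its conditional density is at most $L$. Boundedness of $G$ then gives the first two inequalities. The third follows from Taylor expansion and the vanishing moments, because $g_t$ inherits the smoothness in (C2).

For the fourth, assume $j\ge1$, since level zero has $O(1)$ bounded coefficients. Define $\mathcal Ru(\theta)=\int_{[-1,1]^{d-1}}u(w,x^{\mathsf T}\theta)\,dw$, and let $\widehat u$ be the Fourier transform of $u$ in $y$. Writing $\theta=(\theta_1,\theta')$, the transform of $\mathcal Ru$ in $\theta_1$ is $\int\widehat u(w,\xi)e^{\mathrm i\xi w^{\mathsf T}\theta'}dw$. Plancherel's identity in $\theta_1$ and then in $\theta'$ gives

$$\|\mathcal Ru\|_{L^2(\mathbb R^d)}^2=C\iint|\xi|^{1-d}|\widehat u(w,\xi)|^2\,dw\,d\xi. \tag{10}$$

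On the wavelet supports, each component of $g_t$ equals $\mathcal Ru$, where $u$ is the product of a coordinate of $x$, the design density, $F_t(y\mid w)-\tau$ and a fixed smooth cutoff in $y$.

Split $u=\sum_{k\ge0}u_k$ into the frequency bands $|\xi|\le1$ and $2^{k-1}<|\xi|\le2^k$. Hölder smoothness and compact support give $\|u_k\|_2\le C2^{-ks}$. Put $s'=s+(d-1)/2$, and let $q>s'$ be the number of vanishing moments. Differentiating $\mathcal Ru_k$ differentiates $u_k$ in $y$ and multiplies it by bounded coordinates of $x$. Hence (10) gives

$$\|\mathcal Ru_k\|_2\le C2^{-ks'}\quad(k\ge1),\qquad\|\nabla^q\mathcal Ru_k\|_2\le C2^{k(q-s')}\quad(k\ge0).$$

The orthonormal level-$j$ coefficients of a function $F$ have Euclidean norm at most $\|F\|_2$. By polynomial approximation on each supporting cube, this norm is also at most $C\lambda^q\|\nabla^qF\|_2$. Use the second bound for $k\le j$ and the first for $k>j$. The sum is $O(\lambda^{s'})$. Since $\beta_{ti}$ is $\lambda^{-d/2}$ times an orthonormal coefficient, $\sum_i\beta_{ti}^2\le C\lambda^{2s'-d}=C\lambda^{2s-1}$. □

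### A.2 The upper bound and inference

**Lemma A.2.** *With probability $1-O(1/\ell)$, every hashed or scanned coefficient satisfies $|\widehat\beta_i-\beta_i|\le6\varepsilon_1$, and the procedure uses at most $\ell^C\mathcal S(n,\varepsilon)$ bits.*

*Proof.* There are $O(\ell)$ levels and polynomially many coefficients and blocks. Events of probability $O(e^{-c\ell^2})$ can therefore be excluded for all of them at once. Stored levels use $O(\lambda_{\rm c}^{-d})$ counters. At every other retained level,

$$\varepsilon_1\le\lambda^s\le\lambda\le\ell^{-7},\qquad \lambda^{2s-1}/\varepsilon^2\le\varepsilon^{-2d/(d+2s-1)}. \tag{11}$$

*Hashed levels.* By Bernstein's inequality, $|\bar D_i-\beta_i|\le\varepsilon_1$ except with probability $2\exp(-cn\varepsilon_1^2/\lambda)\le2e^{-c\ell^3}$. Lemma A.1 gives $\mathbb E\sum_i\bar D_i^2\le C(\lambda^{2s-1}+\lambda^{1-d}/n)$. By Markov's inequality, the sketch error is at most $3\varepsilon_1$ with probability $1-O(\ell^{-2})$. At such a level either $\lambda^{1-d}\le n\varepsilon^2$, or $\lambda\ge\max(\lambda_0,\varepsilon_1^{1/s})\ge\lambda_\star/\ell^2$. Together with (11), this bounds the width by $\ell^C\mathcal S$.

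*Accuracy at scanned levels.* Here $1\le K\le n\varepsilon^2/\lambda\le\lambda^{-d}$, so the blocks and groups exist. Let $\beta_{Ii}$ be the average of $\beta_{ti}$ over $I$. The sum inside $h_{Iki}$ has mean $\beta_{Ii}$ and variance at most $C4^k\lambda/m\le Cv_k^2/\ell^2$. Its terms are bounded by $C4^k/m\le Cv_k/\ell^2$, because $v_k\le C_\beta\lambda$ for $k<k_1$. By Bernstein's inequality we may assume that every such sum is within $v_k$ of its mean. Then, for all $k\le k_1$,

$$|h_{Iki}|\le|\beta_{Ii}|,\qquad|h_{Iki}-\beta_{Ii}|\le2v_k. \tag{12}$$

Condition on the data and the retention decisions. Let $b_i$ be the total of the updates (2), and put $p_I=|I|/n\le2/K$. Telescoping gives $\mathbb Eb_i=\sum_Ip_Ih_{I0i}$, which is within $2\varepsilon_1$ of $\beta_i$.

Only terms with $\pi_k<1$ are random, and for them $p_I/\pi_k\le2\cdot4^{-k}\ell^{-3}$. By (12), they are bounded by $C\varepsilon_1/\ell^3$ and have total variance at most $Ck_1\varepsilon_1^2/\ell^3\le C\varepsilon_1^2/\ell^2$. Thus $|b_i-\beta_i|\le3\varepsilon_1$ except with probability $2e^{-c\ell^2}$. The first inequality in (12) also gives

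$$\mathbb Eb_i^2\le\Big(\sum_Ip_I|\beta_{Ii}|\Big)^2+\sum_{I,k:\,\pi_k<1}\frac{4p_I^2\beta_{Ii}^2}{\pi_k}\le\frac Cn\sum_t\beta_{ti}^2 .$$

Hence $\mathbb E\|b\|^2\le C\lambda^{2s-1}$, and the sketch error is at most $3\varepsilon_1$ with probability $1-O(\ell^{-2})$.

*Memory at scanned levels.* By Chernoff bounds and Lemma A.1, each $k$ has at most $C4^k\ell^3$ active groups in a block, and each buffers at most $C(4^{-k}mK^{-1/d}+\ell^2)$ observations. Since $4^{k_1}\le C\lambda^{2s}/\varepsilon_1^2$, the total is at most

$$\ell^C\big\{n^{-1/d}(\lambda/\varepsilon^2)^{1+1/d}+\lambda^{2s}/\varepsilon^2\big\}.$$

The second term and the sketch width are controlled by (11). The first term increases with $\lambda$ and equals $\lambda_0^{1-d}/(n\varepsilon^2)$ at $\lambda_0$. A scanned level has $\varepsilon_1^{1/s}\le\lambda<\lambda_0$, so $\lambda_0\ge\lambda_\star/\ell^2$ and the total is at most $\ell^C\mathcal S$.

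*Precision.* Buffered observations are bounded. The maps $D_i$, the weighted sums, soft thresholding and sketch decoding are Lipschitz with constants polynomial in $n$. Thus $O(\ell)$ bits per number make rounding errors negligible. The hash functions and the grid for $\widehat{\mathrm Q}$ take $\ell^C$ bits. If a buffer would exceed its budget, the procedure stops and reports zero. □

*Proof of the upper bound in Theorem 3.2.* For a stored level, let $E_j=\sum_{i\in\mathcal I_j}(\bar D_i-\beta_i)\psi_i$. Bernstein's maximal inequality and $2^j\le n$ give

$$\mathbb E\max_{i\in\mathcal I_j}|\bar D_i-\beta_i|\le C\Big\{\sqrt{\frac{2^{-j}(j+1)}n}+\frac{j+1}n\Big\}\le C2^{-j/3}n^{-1/2}. \tag{13}$$

Each point lies in $O(1)$ supports per level, and the discarded levels contribute $O(\varepsilon_1)$. On the event of Lemma A.2, therefore,

$$\sup_\Theta\Big\|\widehat g-g-\sum_{j\text{ stored}}E_j\Big\|\le C\varepsilon/\ell. \tag{14}$$

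By (C3) and the definition of $\widehat\theta$, we have $\|\widehat\theta-\theta_\star\|\le2L\sup_\Theta\|\widehat g-g\|$. By (13) and (14), this is at most $Cn^{-1/2}+C\varepsilon/\ell$ with probability at least $0.9$. It is at most $\varepsilon$ when $C_0$ and $n$ are large. □

*Proof of Theorem 3.3.* The preceding proof shows that $\sup_\Theta\|\widehat g-g\|$ and $\|\widehat\theta-\theta_\star\|$ are $O_p(n^{-1/2})$. Choose $j_0$ with $2^{j_0}\asymp\ell$. By (13), stored levels above $j_0$ contribute $o_p(n^{-1/2})$ uniformly, and $\sum_{j\le j_0}E_j$ has Lipschitz constant $O_p(\ell n^{-1/2})$.

The wavelet expansion of $G(\cdot;z)$ through level $j_0$ is bounded. At $\theta_\star$ it equals $G(\theta_\star;z)$ unless $H_z$ passes within $C/\ell$ of that point. With $\bar G=n^{-1}\sum_tG(\theta_\star;Z_t)$, the difference $\sum_{j\le j_0}E_j(\theta_\star)-\bar G$ thus has mean zero and variance $O(1/(n\ell))$. Since $s>1$, (14) now gives

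$$\widehat g(\theta)=\bar G+\mathrm A(\theta-\theta_\star)+o_p(n^{-1/2})$$

uniformly on $\|\theta-\theta_\star\|\le\ell n^{-1/2}$. Evaluating at $\theta_\star-\mathrm A^{-1}\bar G$ shows that $\min_\Theta\|\widehat g\|=o_p(n^{-1/2})$. Evaluating at $\widehat\theta$ then proves (6).

The secants of $\widehat g$ and $g$ differ by $O_p(n^{-1/4})$, and $Dg$ is Hölder continuous, so $\widehat{\mathrm A}-\mathrm A\xrightarrow{p}0$. The pooled mean of $GG^{\mathsf T}$ is Lipschitz in $\theta$ by the crossing bound. Hoeffding's inequality on the grid gives $\widehat{\mathrm Q}-\mathrm Q\xrightarrow{p}0$.

Finally, $\mathrm Q\succeq\min(\tau,1-\tau)^2\,n^{-1}\sum_t\mathbb E(X_tX_t^{\mathsf T})\succeq c\mathrm A\succeq (c/L)\mathrm I_d$, and

$$\operatorname{Var}(\sqrt n\,\bar G)=\mathrm Q-n^{-1}\sum_tg_t(\theta_\star)g_t(\theta_\star)^{\mathsf T}.$$

The scores are bounded, so the Lindeberg theorem applies along any subsequence on which these matrices and $\mathrm A$ converge. This proves both coverage statements. □

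### A.3 The memory-sample inequality

In this subsection $\ell=\log(nN)$ and all constants are universal. For $y\in\mathbb R^N$, $|y|$ is the vector of absolute values. Write $\mathbb P_{k-1}$ for conditional probability given the past.

**Lemma A.3 (Uniform counting).** *Let $y_1,\dots,y_n$ be an adapted sequence in $[-1,1]^N$. With probability at least $1-e^{-10\ell}$, for every time interval $J$, every probability vector $p$ and all dyadic $1/(4n)\le\mu\le\rho\le1$,*

$$\#\{k\in J:\langle p,y_k\rangle>\mu,\ \langle p,|y_k|\rangle\le\rho\}\le4\sum_{k\in J}\mathbb P_{k-1}\big(\langle p,y_k\rangle>\mu/3\big)+\frac{C\ell^2\rho}{\mu^2}.$$

*Proof.* Let $m=\lceil C\ell\rho/\mu^2\rceil$. For an empirical distribution $\widehat p$ of $m$ indices, let $B(\widehat p)$ be the set of $y$ with $\langle\widehat p,y\rangle>2\mu/3$ and $\langle\widehat p,|y|\rangle\le2\rho$.

For adapted events $B_k$, the process $\exp\sum_k\{\mathbf 1_{B_k}-2\mathbb P_{k-1}(B_k)\}$ is a supermartingale. Take a union bound over the at most $N^m$ choices of $\widehat p$, the intervals and the dyadic pairs. With the stated probability, all of them satisfy

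$$\sum_{k\in J}\mathbf 1\{y_k\in B(\widehat p)\}\le2\sum_{k\in J}\mathbb P_{k-1}\{y_k\in B(\widehat p)\}+Cm\ell. \tag{15}$$

Fix a realization on which (15) holds, fix $p$, and form $\widehat p$ from $m$ independent draws from $p$. Consider any fixed $y$. If $\langle p,|y|\rangle\le4\rho$, Bernstein's inequality shows that both empirical inner products are within $\mu/3$ of their means, except with probability $1/(2n)$. If $\langle p,|y|\rangle>4\rho$, a Chernoff bound gives $\langle\widehat p,|y|\rangle>2\rho$, with the same exceptional probability.

Thus a vector counted in the lemma belongs to $B(\widehat p)$ with probability at least $1/2$. A vector with $\langle p,y\rangle\le\mu/3$ belongs to it with probability at most $1/(2n)$. Averaging (15) over $\widehat p$ proves the claim. □

*Proof of Theorem 3.4.* It suffices to prove (9) for a fixed seed and then average. All probabilities below are under $P_0$.

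*Step 1: truncated likelihood ratios.* Let $\operatorname{pc}(t)$ be the number of ones in the binary expansion of $t$, and let $\varsigma=1/(20\ell)$. Starting from $\Lambda_{0i}=1$, define functions of $M_t$ by

$$\Lambda^-_{ti}=\mathbb E[\Lambda_{t-1,i}\{1+f_i(Z_t)\}\mid M_t],\qquad\Lambda_{ti}=\Lambda^-_{ti}\,\mathbf 1\{\Lambda^-_{ti}\le1+\varsigma\operatorname{pc}(t)\}.$$

Then $0\le\Lambda_{ti}\le1.1$ and $\Lambda_{ti}^-\le2$. The likelihood ratio of $M_t$ under $P_i$ obeys the same recursion without truncation, so it dominates $\Lambda_{ti}$. Consequently, $\mathrm{TV}(\mathcal L_i,\mathcal L_0)\le0.1+1-\mathbb E\Lambda_{ni}$.

Let $U_t=U_t(M_t)$ be the set of indices truncated at time $t$. Since $\mathbb E\Lambda^-_{ti}=\mathbb E\Lambda_{t-1,i}$, mass is lost only through truncation, and

$$\frac1N\sum_i\mathrm{TV}(\mathcal L_i,\mathcal L_0)\le0.1+\frac2N\sum_{t=1}^n\mathbb E|U_t|. \tag{16}$$

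*Step 2: truncation requires a large martingale increment.* Put $y_{ki}=\Lambda_{k-1,i}f_i(Z_k)/(2a)$. The vectors $y_k$ are martingale differences in $[-1,1]^N$. For $k\le t$, the state $M_t$ is conditionally independent of $(M_{k-1},Z_k)$ given $M_k$. Therefore

$$\mathbb E(\Lambda_{ki}\mid M_t)\le\mathbb E(\Lambda^-_{ki}\mid M_t)=\mathbb E(\Lambda_{k-1,i}+2ay_{ki}\mid M_t).$$

Let $t'$ be $t$ with its lowest binary one set to zero, and let $J_t=(t',t]$. Iterating over $J_t$ and using $\operatorname{pc}(t')=\operatorname{pc}(t)-1$ gives

$$\Lambda^-_{ti}\le1+\varsigma\{\operatorname{pc}(t)-1\}+2a\,\mathbb E\Big(\sum_{k\in J_t}y_{ki}\,\Big|\,M_t\Big).$$

Hence, with $T=\varsigma/(2a)\ge\ell^5/40$,

$$i\in U_t\quad\Longrightarrow\quad\mathbb E\Big(\sum_{k\in J_t}y_{ki}\,\Big|\,M_t\Big)>T. \tag{17}$$

*Step 3: a tail bound for a fixed large set.* Define

$$u=S+10\ell,\qquad b=\frac T{8u},\qquad\rho_0=\frac{bT}{\ell^5},\qquad\Gamma=\frac{\ell^3\delta^2}{a^2bT}+\frac{\ell^8\Delta(6/\rho_0)^r}{T^2}.$$

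Fix $J=J_t$ and a nonempty set $U$ with $|U|\ge|J|\Gamma$. Let $p$ be uniform on $U$, and put $\xi_k=\langle p,y_k\rangle$ and $\rho_k=\langle p,|y_k|\rangle$. By (7) and (8), the sums over $J$ of the conditional expectations of $\xi_k^2$ and $\rho_k^{r+1}$ are at most

$$v=\frac{|J|\delta^2}{a^2|U|}\qquad\text{and}\qquad h=\frac{|J|\Delta}{|U|},$$

respectively. The definition of $\Gamma$ gives $v/b\le T\ell^{-3}$ and $h(6/\rho_0)^r\le T^2\ell^{-8}$.

Since $e^x\le1+x+x^2$ for $x\le1$, we have $\mathbb E\exp\{\sum_{J}\min(\xi_k,b)/b\}\le e^{v/b^2}$. Thus, except with probability $e^{-u}$,

$$\sum_{k\in J}\min(\xi_k,b)\le v/b+ub\le T/4. \tag{18}$$

It remains to bound the terms with $\xi_k>b$. Let $\mathcal E$ be the event that Lemma A.3 holds for both $(y_k)$ and $(|y_k|)$. This event does not depend on $U$. Terms with $\xi_k\le1/n$ contribute at most one. Divide the others into $O(\ell^2)$ dyadic classes

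$$\mu<\xi_k\le2\mu,\qquad\rho/2<\rho_k\le\rho,\qquad b/2<\mu\le\rho.$$

On $\mathcal E$, Lemma A.3 and Markov's inequality bound the size $n_{\mu\rho}$ of a class in two ways:

$$n_{\mu\rho}\le\frac{C(v+\ell^2\rho)}{\mu^2},\qquad n_{\mu\rho}\le\frac{C\{h(6/\rho)^r+\ell^2\}}\rho .$$

The second bound applies the lemma to $(|y_k|)$ with thresholds $\rho/2$ and $\rho$.

If $\rho\le\rho_0$ or $\ell^2\rho\le v$, the first bound gives $\mu n_{\mu\rho}\le C(v+\ell^2\rho_0)/b\le CT\ell^{-3}$. Otherwise, the geometric mean of the two bounds gives

$$\mu n_{\mu\rho}\le C\ell\{h(6/\rho_0)^r+\ell^2\}^{1/2}\le CT\ell^{-3}.$$

The terms above $b$ therefore total at most $1+CT/\ell\le T/4$. Combining this with (18),

$$\mathbb P\Big(\mathcal E,\ \sum_{k\in J}\xi_k>T/2\Big)\le e^{-u}. \tag{19}$$

*Step 4: counting states.* Call a value of $M_t$ *large* if its set $U_t$ is nonempty and $|U_t|\ge|J_t|\Gamma$. Given a large state, the associated sum $\sum_{J_t}\xi_k$ has mean above $T$ by (17), and it is at most $n$. It therefore exceeds $T/2$ with conditional probability at least $T/(2n)\ge1/n$. There are at most $2^S$ states, so (19) yields

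$$\mathbb P(M_t\text{ is large})\le n\{\mathbb P(\mathcal E^c)+2^Se^{-u}\}\le3ne^{-10\ell}.$$

Thus $\mathbb E|U_t|\le|J_t|\Gamma+3nNe^{-10\ell}$. Intervals $J_t$ of equal length are disjoint, so $\sum_t|J_t|\le2n\ell$. Substitution in (16) gives the bound $1/5+4n\ell\Gamma/N$. Finally, $bT\ge c/(\ell^3Sa^2)$, so

$$\Gamma\le C\ell^6S\delta^2+C\ell^{10}\Delta a^2(C\ell^8Sa^2)^r.$$

This proves (9) for large $\ell$. □

### A.4 The lower bound

We return to $\ell=\log n$. Both terms of (4) are obtained from one family of streams.

**Construction.** Let $W$ be uniform on $[-1,1]^{d-1}$, so that $\Sigma=\mathbb E(XX^{\mathsf T})=\operatorname{diag}(1,1/3,\dots,1/3)$. Fix a distribution function $F_0$ with a smooth, compactly supported density such that $F_0(y)=\tau+\kappa y$ on $[-3d,3d]$, for some $\kappa>0$. Under $P_0$, let $Y\sim F_0$ be independent of $W$.

Choose a smooth $\varpi$, compactly supported inside the covariate cube, with $\mathbb E\varpi(W)=1$. Choose $\Psi=\Psi_0^{(d+1)}$ with $\Psi_0\in C_c^\infty(-1,1)$ and $\Psi(0)=1$. The function $\Phi(v)=\mathbb E\{\varpi(W)\Psi(X^{\mathsf T}v)\}$ is Lipschitz, has $\Phi(0)=1$, and satisfies

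$$|\Phi(v)|\le C(1+\|v\|)^{-d-1}. \tag{20}$$

Indeed, $\Phi(v)=0$ unless $|v_1|\le1+\sum_{k\ge2}|v_k|$. For the remaining large $v$, integrate by parts $d+1$ times in the covariate with the largest $|v_k|$.

Let $\vartheta_1,\dots,\vartheta_N$ be a grid of spacing $C_1\lambda$ in $[-1/4,1/4]^d$, where $C_1$ is a large constant. We may assume that $\lambda$ is below a small constant, so that $N\asymp\lambda^{-d}$. For each choice of $\lambda$ below, the term of (4) under consideration is otherwise at most $\ell^C$, and $S^\star\ge1$ suffices.

Put $n_1=\lfloor n/2\rfloor$, $\pi=n_1/n$ and $\eta=8\kappa\varepsilon/\pi$. For $\sigma\in\{-1,0,1\}^N$, define

$$u_\sigma(w,y)=\eta\,\varpi(w)\sum_{k=1}^N\sigma_k\Psi\Big(\frac{y-x^{\mathsf T}\vartheta_k}\lambda\Big).$$

Call $\sigma$ *admissible* if $\sup|\partial_y^qu_\sigma|\le c_1\lambda^{s-q}$ for $0\le q\le\lceil s\rceil$, where $c_1$ is a small constant. In stream $(\sigma,i)$, the first $n_1$ responses have conditional distribution function $F_0(y)+u_\sigma(w,y)$. The others have conditional distribution function $F_0\{y-x^{\mathsf T}\vartheta_i/(1-\pi)\}$.

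**Lemma A.4.** *For admissible $\sigma$, stream $(\sigma,i)$ satisfies Assumption 3.1, and*

$$|(\theta_\star-\vartheta_i)_1+8\varepsilon\sigma_i|\le2\varepsilon .$$

*Consequently, for a procedure meeting the definition of $S^\star$, the value $\sigma_i$ can be recovered from $(M_{n_1},\omega,i)$ with probability at least $0.9$.*

*Proof.* The perturbation is supported where $F_0'=\kappa$, and $|\partial_yu_\sigma|\le c_1\le\kappa/2$, so the laws are well defined. Condition (C1) is immediate, and (C2) follows by interpolating the derivative bounds. On $\Theta$,

$$g(\theta)=\kappa\Sigma(\theta-\vartheta_i)+\pi\,\mathbb E\{Xu_\sigma(W,X^{\mathsf T}\theta)\},\qquad Dg\succeq\kappa\Sigma/2 .$$

The expectation has norm at most $Cc_1\lambda$. Brouwer's theorem gives a root within $Cc_1\lambda$ of $\vartheta_i$, which proves (C3). The first component of $g(\theta_\star)=0$ reads

$$(\theta_\star-\vartheta_i)_1=-8\varepsilon\sum_k\sigma_k\Phi\{(\theta_\star-\vartheta_k)/\lambda\}.$$

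For small $c_1$, the term $k=i$ is within $1/8$ of $\sigma_i$. For large $C_1$, (20) bounds the sum of the other terms by $1/8$. An estimate within $\varepsilon$ of $\theta_\star$ therefore determines $\sigma_i$. The second half of the stream depends only on $i$, so it can be simulated starting from $M_{n_1}$. □

*Proof of the lower bound in Theorem 3.2, first term.* Take $\lambda=(\varepsilon\ell)^{2/(d+2s-1)}$, and let the $\sigma_k$ be independent uniform signs. At any $(w,y)$, the derivative $\partial_y^qu_\sigma$ has $O(\lambda^{1-d})$ nonzero terms, each of size $O(\varepsilon\lambda^{-q})$. Hoeffding's inequality and a polynomially fine net give, with probability at least $0.99$,

$$\sup|\partial_y^qu_\sigma|\le C\varepsilon\sqrt\ell\,\lambda^{-q-(d-1)/2}=C\ell^{-1/2}\lambda^{s-q}\qquad(0\le q\le\lceil s\rceil).$$

Thus $\sigma$ is admissible with this probability for large $n$. When it is not, feed the procedure observations from $P_0$. By Lemma A.4, each sign is recovered with probability at least $0.89$. Independence of the signs and Fano's inequality give, in terms of mutual information,

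$$S\ge I(\sigma;M_{n_1}\mid\omega)\ge\sum_iI(\sigma_i;M_{n_1}\mid\omega)\ge cN\ge\ell^{-C}\varepsilon^{-2d/(d+2s-1)}.\qquad\square$$

*Proof of the lower bound in Theorem 3.2, second term.* This term is at most one when $d=1$, so let $d\ge2$. Take $\lambda=\ell^7\lambda_\star$. Since $\lambda^s\ge\ell^7\varepsilon$, the zero vector and all coordinate vectors are admissible for large $n$. The $i$th coordinate vector gives the first-half law $P_i=(1+f_i)P_0$, where

$$f_i(z)=\frac\eta{\kappa\lambda}\,\varpi(w)\,\Psi'\Big(\frac{y-x^{\mathsf T}\vartheta_i}\lambda\Big),\qquad|f_i|\le a:=\frac{C\varepsilon}\lambda\le C\ell^{-7}.$$

By Lemma A.4, the laws of $(M_{n_1},\omega)$ under $P_i$ and $P_0$ are at distance at least $0.8$ for every $i$. We verify the hypotheses of Theorem 3.4. Since $\log(n_1N)\asymp\ell$, the condition on $a$ holds for large $n$.

For (7), integration in $y$ gives

$$\mathbb E_0(f_if_k)=\frac{\eta^2}{\kappa\lambda}\,\mathbb E\Big[\varpi(W)^2\,\mathcal K\Big\{\frac{X^{\mathsf T}(\vartheta_i-\vartheta_k)}\lambda\Big\}\Big],\qquad\mathcal K(v)=\int\Psi'(y)\Psi'(y+v)\,dy .$$

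The function $\mathcal K$ is also the derivative of order $d+1$ of a smooth, compactly supported function. The expectation therefore decays as in (20). Each row of the Gram matrix has absolute sum $O(\varepsilon^2/\lambda)$, so (7) holds with $\delta^2=C\varepsilon^2/\lambda$.

For (8), we use the theorem of Oberlin & Stein (1982) that the Radon transform is bounded from $L^{(d+1)/d}(\mathbb R^d)$ to $L^{d+1}(\mathbb S^{d-1}\times\mathbb R)$. Under $P_0$, the unit normal and offset of $H_Z$ have a bounded joint density. Hence every measurable $E\subset\mathbb R^d$ satisfies

$$\mathbb E_0\{\operatorname{vol}_{d-1}(E\cap H_Z)^{d+1}\}\le C\operatorname{vol}_d(E)^d. \tag{21}$$

Let $E$ be the union of the disjoint balls of radius $2\lambda$ centered at $\vartheta_i$, $i\in U$. Let $\varrho(z)$ be the fraction of $i\in U$ with $f_i(z)\ne0$. For each such $i$, the hyperplane $H_z$ passes within $\lambda$ of $\vartheta_i$, so

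$$\operatorname{vol}_{d-1}(E\cap H_z)\ge c\lambda^{d-1}|U|\varrho(z).$$

Since $\operatorname{vol}_d(E)\le C|U|\lambda^d$, (21) gives $\mathbb E_0\varrho^{d+1}\le C\lambda/|U|$. Thus (8) holds with $r=d$ and $\Delta=C\lambda$.

Theorem 3.4, with $N\asymp\lambda^{-d}$, now yields

$$0.6\le\ell^C\Big\{nS\varepsilon^2\lambda^{d-1}+nS^d\Big(\frac{\varepsilon^2}\lambda\Big)^{d+1}\Big\}.$$

So $S$ is at least $\ell^{-C}$ times the minimum in (5). Because $\lambda\ge\lambda_0$, that minimum is its first entry, and $S\ge\ell^{-C}\lambda_\star^{1-d}/(n\varepsilon^2)$ after enlarging $C$. Together with the first term, this completes the proof of Theorem 3.2. □
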